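# How Many Tasks Reveal a Task-Feature Grouping? Sharp Thresholds and a Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Task-feature collaborative learning limits negative transfer by letting each group of tasks use its own group of features. We determine how much data it takes to find these groups when no task has enough samples to be learned alone. Let $d=ks$ Gaussian features form $k\le s$ hidden groups of size $s$. Each regression task uses one group, has $n$ samples, and has explained variance $\rho$. We prove that exact recovery has a sharp threshold in the number of tasks. It is
$$\frac{16\,k^2s^3\log d}{\rho^4\,n(n+1)(n+2)(n+3)}\ \text{ for } n\le s^{1/2-c},\qquad \frac{8\,ks^2\log d}{\rho^2n^2}\ \text{ for } s^{1/2+c}\le n\le s^{1-c}.$$
In the first range, which includes one sample per task, every feature is grouped correctly although no task can be grouped appreciably better than by chance. For fixed $k$, a polynomial-time algorithm attains both constants. For polynomially many groups and $n\le d^{1/2-c}$ a gap opens: $d^{3+o(1)}/n^4$ tasks suffice in polynomial time, and low-degree polynomials need that many. For Gaussian designs in these ranges, the results close a gap left open by Ramesh, Murthy and Tyagi.

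**Index Terms**—Multi-task Learning, Block-Diagonal Structure, Exact Recovery, Sharp Threshold, Low-Degree Polynomials.

## 1 Introduction

Multi-task learning compensates for small datasets by pooling them. Pooling can do harm when tasks are unrelated, so the learner must also decide what to share and with whom. Yang, Xu, Cao and Huang [1] argue that this decision concerns features as well as tasks. Their Task-Feature Collaborative Learning (TFCL) seeks a coefficient matrix $W$ that is block-diagonal up to permutations, and reads the groups off a bipartite graph weighted by the estimated coefficients.

This leaves a basic question. The groups are wanted because the coefficients are hard to estimate, yet they are obtained from estimates of those coefficients. *Can the groups be found when the coefficients cannot, and from how many tasks?*

**Example 1.** An annotation platform has many users, each of whom rates a few dozen items described by thousands of features. Different kinds of users attend to different families of features. No single user's model can be fitted, but the families may be visible in the population.

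**Example 2.** Many small studies each relate one trait to the same panel of genes, and each trait depends on one pathway. Effects differ in size and sign from trait to trait, so averaging the studies cancels them. Only the pathway boundaries are shared.

We answer the question in three steps.

**Step 1.** We construct a statistic that estimates, without bias and from any number of samples, how strongly a task uses two given features together.

**Step 2.** We show that maximizing a score over partitions recovers the groups above an explicit number of tasks, and that no method does so below it.

**Step 3.** We study when this number can be reached efficiently.

Our contributions are the following.

- **(C1)** We find the exact-recovery threshold, with its constant, for all $2\le k\le\sqrt d$ (Thms. 1 and 2). It drops by a factor of order $k$ as $n$ passes $\sqrt s$.
- **(C2)** We give a polynomial-time algorithm that attains the threshold for fixed $k$ (Thm. 3).
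- **(C3)** For general $k$ we give an efficient algorithm and a low-degree lower bound with matching exponents (Thms. 4 and 5).

## 2 Related Work

**Block-Diagonal Structural Learning.** TFCL penalizes the smallest eigenvalues of a graph Laplacian, following [4], [5]. Theorem 6 of [1] states a recovery guarantee, but it gives no sample size, and its hypothesis cannot hold (Sec. 4.3). Carmichael [6] proves an oracle property for a Laplacian spectral penalty, starting from an accurate estimate of the coefficients. In our setting no such estimate is available.

**Support Recovery from Many Tasks.** Recovery of one shared support is well understood, both with many samples per task [7] and with few [3]. The closest work is that of Ramesh, Murthy and Tyagi [2], who study several disjoint supports with noiseless responses. In our notation, for $\log^2d\le n<s$, they achieve error $\eta$ with $\tilde O(d^4/(\eta n^4))$ tasks. This gives $\tilde O(d^5/n^4)$ for exact recovery. They quote a lower bound of order $(s/n)^2\log d$ and leave the gap open. Their model also allows sub-Gaussian designs and features that belong to no group, which we do not treat. Their affinity between two features is the leading term of our statistic. Meta-learning of mixed regressions [8] is a different problem, because there the tasks of a group share one coefficient vector.

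**Planted Partitions.** Several of our tools come from this literature. These include rough recovery followed by voting [10], projecting one half of the data on eigenvectors of the other [12], and the Lindeberg method for smoothed maxima [13]. Extracting parameters by Stein's identity is also standard [9]. Computational gaps with many clusters are known for graph and submatrix models [11], [15]. Our low-degree bound uses the cumulant inequality of Schramm and Wein [14]. Cumulants under balance constraints were studied in [16], [17], and we prove the estimate we need directly. The results for those models do not apply here, since a regression task gives no direct observation of its coefficients.

## 3 Task-Feature Grouping: The General Framework

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. With $\varphi$ the standard Gaussian density, $\mathrm{He}_l=(-1)^l\nabla^l\varphi/\varphi$ is the Hermite tensor of order $l$. Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. The numbers $c\in(0,1/4)$, $\varepsilon\in(0,1)$, $\rho\in(0,1]$ and $K$ are fixed, and constants $C$ may depend on them.

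**The model.** The $d=ks$ features are split into an unknown partition $S=\{S_1,\dots,S_k\}$ with blocks of size $s$. We write $i\sim j$ if $i$ and $j$ share a block. There are $T$ independent tasks. Each draws a hidden label $z$ uniformly from $[k]$ and reveals $(X,y)$, where
$$w_j=\sqrt{\rho/s}\;\zeta_j\mathbf 1[j\in S_z],\qquad y=Xw+\sqrt{1-\rho}\;\epsilon .$$
The matrix $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ and the noise $\epsilon\in\mathbb R^n$ are standard Gaussian. The $\zeta_j$ have unknown laws with $\mathbb E\zeta_j^2=1$ and sub-Gaussian norm at most $K$. All these variables are independent. The vectors $w$ are the columns of a block-diagonal matrix $W$, and $\rho=1$ is the noiseless case.

Throughout, $2\le k\le s$, $1\le n\le s^{1-c}$ and $T\le d^6$. The last condition is harmless, since surplus tasks can be dropped. Put
$$\nu=n(n+1)(n+2)(n+3),\qquad \theta=\frac{\rho n}{s},\qquad \tau=\frac{\rho^2}{4ks^2},\qquad \mu=4\nu\tau .$$

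**Table 1.** The two regimes. In both, $T^\star=4\log d/\omega$.

| Regime | Samples per task | $\omega$ | $T^\star$ |
|---|---|---|---|
| I | $n\le s^{1/2-c}$ | $\tau\mu s$ | $16k^2s^3\log d/(\rho^4\nu)$ |
| II | $s^{1/2+c}\le n\le s^{1-c}$ | $\theta^2/(2k)$ | $8ks^2\log d/(\rho^2n^2)$ |

**Two statistics.** For one task, set $\Gamma_{ii}=0$ and, for $i\ne j$,
$$\Gamma_{ij}=\big\langle \mathrm{He}_4(y),\,(x_ix_i^\top-I)\otimes(x_jx_j^\top-I)\big\rangle .$$
For $n=1$ this is $(y^4-6y^2+3)(x_i^2-1)(x_j^2-1)$. Also set
$$u=X^\top y/|y|,\qquad \xi_j=u_j^2-1 .$$

**Proposition 1.** *For every $w$ and $i\ne j$, we have $\mathbb E[\Gamma_{ij}\mid w]=\nu w_i^2w_j^2$. Hence $\mathbb E\Gamma=\mu(sP-I)$, where $P$ is the orthogonal projector onto the span of the block indicators.*

*Proof.* Gaussian integration by parts replaces the factor $x_ix_i^\top-I$ by $\nabla^2_{x_i}$, which acts on functions of $y$ as $w_i^2\nabla_y^2$. Doing this for $i$ and $j$ leaves $w_i^2w_j^2$ times the fourfold divergence of $\mathrm{He}_4(y)$. Only the leading term $y^{\otimes4}$ contributes. Since $\operatorname{div}y^{\otimes l}=(n+l-1)y^{\otimes(l-1)}$, this divergence is $\nu$. Finally, $\mathbb E\,w_i^2w_j^2=\rho^2\mathbf 1[i\sim j]/(ks^2)$. ∎

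Summing $\Gamma$ over tasks therefore estimates the weight of two-step paths between features in the bipartite graph with edge weights $W_{jt}^2$. No estimate of $W$ is needed.

For a partition $S'$ into $k$ blocks of size $s$, define the score of one task by
$$U(S')=\Big[\tau\sum_{i<j,\ i\sim' j}\Gamma_{ij}\Big]_{s^{-c}}\ \text{ in Regime I},\qquad U(S')=\frac\theta2\max_b\sum_{j\in S'_b}\xi_j\ \text{ in Regime II}.$$
Here $[x]_a$ is $x$ clipped to $[-a,a]$. Our first estimator solves
$$(\boldsymbol P)\qquad \max_{S'}\ \sum_{t=1}^TU_t(S').$$

## 4 Optimization

Problem $(\boldsymbol P)$ ranges over exponentially many partitions. For fixed $k$ we replace it by three polynomial-time subroutines.

### 4.1 Subroutines

**Algorithm 1.** Set aside $\lfloor\varepsilon T/4\rfloor$ pilot tasks.

1. **Embed.** In Regime I, let $\hat P$ project onto the top $k$ eigenvectors of the pilot average $\bar\Gamma$. In Regime II, let it project onto the top $k$ left singular vectors of the matrix $\Xi$ whose columns are the pilot vectors $\xi$. Put $f_j=\hat Pe_j$.
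2. **Group.** Let $N_j=\{i:|f_i-f_j|\le 1/(2\sqrt s)\}$. For $a=1,\dots,k$, let $\hat S_a$ be a largest set of the form $N_j\setminus(\hat S_1\cup\dots\cup\hat S_{a-1})$.
3. **Vote.** Using the remaining tasks, assign feature $j$ to the $a$ that maximizes
$$\sum_t\sum_{i\in\hat S_a}\Gamma_{t,ij}\ \text{ in Regime I},\qquad \sum_{t:\hat z_t=a}\xi_{tj}\ \text{ in Regime II},$$
where $\hat z_t=\arg\max_b\sum_{i\in\hat S_b}\xi_{ti}$.

**Proposition 2.** *Call $j$ good if $|f_j-Pe_j|\le1/(8\sqrt s)$. If at most $m<s/4$ features are not good, then after relabeling $|\hat S_a\triangle S_a|\le3m$ for every $a$.*

*Proof.* The vectors $Pe_j$ agree within a block and are $\sqrt{2/s}$ apart across blocks. So each $N_j$ contains good features of at most one block. If $j$ is good, $N_j$ contains all good features of its block.

At each step, some block has had no good feature removed, and it offers a set of size at least $s-m$. The chosen set therefore contains at least $s-2m$ good features of one block. That block later offers at most $3m<s-m$ features, so it is not chosen again. ∎

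### 4.2 Theoretical Analysis

#### 4.2.1 The Sharp Threshold

**Theorem 1 (Sufficiency).** *In either regime, if $T\ge(1+\varepsilon)T^\star$, then whp $S$ is the unique solution of $(\boldsymbol P)$. In Regime II, the rule $\arg\max_a\sum_{j\in S_a}\xi_{tj}$ then recovers all task labels whp.*

**Theorem 2 (Necessity).** *Let the $\zeta_j$ be standard Gaussian and let $S$ be uniformly random.*

*(a) In either regime, if $T\le(1-\varepsilon)T^\star$, every estimator equals $S$ with probability $o(1)$. In Regime II this holds even if the task labels are revealed.*

*(b) In Regime I, even if $S$ is revealed, whp the posterior probability of every label of every task is $(1+o(1))/k$.*

**Remark 1.** The two regimes behave differently.

(a) In Regime I the features can be grouped exactly, while the tasks cannot be grouped at all. One sample per task gives $T^\star=\frac23k^2s^3\rho^{-4}\log d$. A second sample divides this number by five.

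(b) In Regime II, not knowing the task labels costs nothing, even in the constant.

(c) At $n=\sqrt s$ the two formulas have orders $kd\log d$ and $d\log d$. The threshold thus falls by a factor of about $k$ at the point where tasks become classifiable.

#### 4.2.2 Recovery in Polynomial Time

**Theorem 3.** *Let $k$ be fixed. In either regime, if $T\ge(1+\varepsilon)T^\star$, Algorithm 1 returns $S$ whp.*

### 4.3 Discussion

Theorem 6 of [1] concerns matrices with Frobenius norm at most $C_0$ and bipartite Laplacian $\mathcal L$. Its hypothesis forces
$$\frac{(\sqrt{d+T}+\sqrt2)\,C_0}{\lambda_{k+1}(\mathcal L)}<\frac{\sqrt2}{16}.$$
However, $\lambda_{k+1}(\mathcal L)\le\|\mathcal L\|_F\le(\sqrt{d+T}+\sqrt2)C_0$, so the left side is at least one. Theorems 1–3 supply the missing guarantee in the model of Sec. 3, for different estimators. They support the central idea of [1], that a spectral embedding can expose the groups, once the graph is estimated directly.

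Knowing $S$ also benefits later tasks. A new noiseless task with $w\ne0$ is determined by $s+1$ samples, because almost surely only its own block has columns whose span contains $y$.

## 5 Many Groups: A Computational Gap

### 5.1 Extended Optimization

For general $k$, split the tasks into halves with averages $\bar\Gamma$ and $\bar\Gamma'$. Let $\hat P$ project onto the top $k$ eigenvectors of $\bar\Gamma$. Apply the Group subroutine to
$$f_j=\hat P\bar\Gamma'e_j/(\mu s).$$

**Theorem 4.** *If $n\le\sqrt d$ and $T\ge d^{3+\varepsilon}/n^4$, this procedure returns $S$ whp.*

### 5.2 A Matching Low-Degree Bound

**Theorem 5.** *Let $\rho<1$, let the $\zeta_j$ be uniform signs, and let $S$ be uniformly random. Suppose $n\le d^{1/2-\varepsilon}$ and $T\le d^{3-\varepsilon}/n^4$. There is $c'>0$ such that, with $\chi=\mathbf 1[1\sim2]$,*
$$\mathbb E(f-\chi)^2\ge(1-o(1))\operatorname{Var}\chi$$
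*for every $f$ that is a polynomial of degree at most $d^{c'}$ in the design entries, with arbitrary dependence on the responses.*

**Remark 2.** Up to $d^{o(1)}$ factors, $d^3/n^4$ exceeds $T^\star$ by a factor $k$ in Regime I and by $k^2s/n^2$ in Regime II. In between, exhaustive search finds the whole partition, while low-degree polynomials do no better than a constant guess on a single pair. As with all low-degree bounds, this is evidence of hardness and does not rule out every efficient algorithm.

## 6 Conclusion

A task-feature grouping can be recovered long before any task can be learned. We found the exact number of tasks required, attained it efficiently for a fixed number of groups, and identified a computational gap when groups are many. The constant in the window $n=s^{1/2+o(1)}$, the case $k>s$, and correlated designs remain open.

---

# Supplementary Materials

## Appendix A: Preliminaries

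We write $A\prec b$, or $A=O_\prec(b)$, if for all fixed $\delta,C>0$ we have $\Pr(|A|>d^\delta b)\le d^{-C}$ for large $d$, uniformly in all indices. Such bounds survive polynomially large unions. Note that $\sqrt d\le s\le d$.

Put $v=|w|^2+1-\rho$, so that $y\sim N(0,vI)$ given $w$. Let $\hat w=w/|w|$, taking any unit vector supported on $S_z$ if $w=0$. Sub-Gaussian concentration gives $w_j\prec s^{-1/2}$, $\hat w_j\prec s^{-1/2}$ and $v-1\prec s^{-1/2}$.

**Lemma 1.** *For a symmetric matrix $B$ with zero diagonal, let $F_B=\sum_{i<j}B_{ij}\Gamma_{ij}$ and $|B|_*^2=\sum_{i<j}B_{ij}^2$.*

*(a) In Regime I, uniformly in $B$, we have $\mathbb EF_B^2=(4+o(1))\nu|B|_*^2$ and $\|F_B\|_p\le C_pn^2|B|_*$.*

*(b) If $n\le\sqrt d$, then $\|\Gamma_{ij}\|_p\le C_pn^2$, and $\mathbb E(e_j^\top\Gamma f)^2\le n^4d^{o(1)}$ uniformly over unit vectors $f$.*

*Proof.* Let $\mathcal B$ be the symmetrization of $\sum_{i<j}B_{ij}\,e_i\otimes e_i\otimes e_j\otimes e_j$, so that $|\mathcal B|^2=|B|_*^2/6$. Viewing $X$ as a vector in $\mathbb R^n\otimes\mathbb R^d$, we have $F_B=\langle\mathrm{He}_4(y)\otimes\mathcal B,\mathrm{He}_4(X)\rangle$.

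Write $X=h\hat w^\top+X_\perp$ with $h=X\hat w$. Given $w$, the matrix $X_\perp$ is independent of $(h,y)$. Let $\mathcal B_l$ be $\mathcal B$ contracted $l$ times with $\hat w$ and projected onto $\hat w^\perp$ in the other slots. Expand $\mathrm{He}_4(X)$ by its degree in $X_\perp$. Orthogonality of Hermite tensors gives
$$\mathbb E[F_B^2\mid w]=\sum_{l=0}^4\binom4l^2(4-l)!\;\mathbb E\big[|\mathrm{He}_4(y)\cdot \mathrm{He}_l(h)|^2\,\big|\,w\big]\,|\mathcal B_l|^2,$$
where the dot denotes contraction. The expectation in term $l$ is at most $C(1+v)^4n^{4+l}$.

Put $q=(\hat w_j^2)_j$ and $\bar q=\max_jq_j\prec1/s$. Reading off the entries of the contractions gives
$$|\mathcal B_1|^2\le C\bar q|B|_*^2,\qquad |\mathcal B_2|^2\le C(|Bq|^2+\bar q^2|B|_*^2),$$
$$|\mathcal B_3|^2\le C\bar q|Bq|^2,\qquad |\mathcal B_4|^2\le(q^\top Bq)^2,$$
and $|\mathcal B_0|^2=(1+O(\bar q))|B|_*^2/6$.

The quantity $\mathbb E[|\mathrm{He}_4(y)|^2\mid w]$ is a quartic in $v$ with coefficients $O(n^4)$. At $v=1$ it equals $24\binom{n+3}4=\nu$. So the term $l=0$ is $4\nu|B|_*^2$ times a factor tending to one in every $L^p$. With $\delta=n\bar q\prec s^{-c}$, the other terms total at most
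$$C(1+v)^4n^4\Big[(\delta+\delta^2)|B|_*^2+(1+\delta)n^2|Bq|^2+n^4(q^\top Bq)^2\Big].\tag{1}$$

For (a), we have $n^2|q|^2\le n^2\bar q\prec s^{-2c}$. Hence (1) is $o(n^4|B|_*^2)$ in every $L^p$. Given $w$, the variable $F_B$ is a Gaussian polynomial of degree eight, so hypercontractivity bounds its higher moments.

For (b), the same argument applies to a single entry, where $n^2|Bq|^2\le2\delta^2$ and $n^4(q^\top Bq)^2\le4\delta^4$. For a row we may assume $f_j=0$ and take $B=e_jf^\top+fe_j^\top$. Then $|Bq|^2\le\langle f,q\rangle^2+q_j^2$ and $q^\top Bq=2q_j\langle f,q\rangle$. Moreover $\langle f,q\rangle^2\le\bar q|f_{S_z}|^2$ and $\mathbb E|f_{S_z}|^2\le1/k$. Since $n^2\le d\le s^2$, the expectation of (1) is at most $n^4d^{o(1)}$. ∎

Let $\mathcal T$ be the event that $|y|^2\ge(1-1/\log d)n$ and $|v-1|\le1/\log d$. In Regime II it holds for all tasks whp.

**Lemma 2.** *In Regime II the following hold.*

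*(a) We can write $u=g+\alpha w$, where $g\sim N(0,I_d)$ is independent of $(z,w,y)$ and $\alpha=\sqrt n+O_\prec(1)$.*

*(b) For a fixed set $A$ of size at most $2s$, we have $\sum_{j\in A}\xi_j=\theta|A\cap S_z|+O_\prec(\sqrt s)$.*

*(c) Uniformly over $J\subseteq S_a$ and $J'\subseteq[d]\setminus S_a$,*
$$\log\mathbb E\Big[\mathbf 1_{\mathcal T}\,e^{\frac\theta4(\sum_{J'}\xi_j-\sum_J\xi_j)}\,\Big|\,z=a\Big]\le\frac{\theta^2}{16}(|J'|-3|J|)+o(\theta^2)(|J|+|J'|).$$

*Proof.* Given $(y,w)$, the vector $u$ is Gaussian with mean $m=|y|w/v$ and covariance $\Sigma=I-ww^\top/v$. Writing $u=m+\Sigma^{1/2}g$ gives (a). Summing $\xi_j=g_j^2-1+2\alpha w_jg_j+\alpha^2w_j^2$ over $A$ gives (b).

For (c), let $Q$ be diagonal with entries $\theta/4$ on $J'$, $-\theta/4$ on $J$, and zero elsewhere. Since $\Sigma\preceq I$, the formula for Gaussian quadratic forms gives
$$\log\mathbb E\big[e^{u^\top Qu-\operatorname{tr}Q}\mid y,w\big]\le m^\top Qm-\frac{w^\top Qw}v+(1+O(\theta))\big(|Q|^2+2|Qm|^2\big).$$
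On $\mathcal T$ the right side is at most
$$-(1-o(1))\frac{\theta^2}4\sum_{j\in J}\zeta_j^2+(1+o(1))\frac{\theta^2}{16}(|J|+|J'|).$$
Now average over the independent $\zeta_j$, using $\mathbb Ee^{-x\zeta_j^2}\le e^{-x+Cx^2}$ for $x\ge0$. ∎

## Appendix B: Proof of Theorem 1

For a partition $S'$ put $m_{ab}=|S_a\cap S'_b|$ and $r_a=s-\max_bm_{ab}$. Let $\psi(r)=\max\{r(1-r/s),\,r/2\}$.

**Lemma 3.** *For fixed $\gamma\in(0,1)$, we have $\sum_{S'\ne S}d^{-(1+\gamma)\sum_a\psi(r_a)}\to0$.*

*Proof.* Call $a$ heavy if $r_a>\gamma s/4$, and light otherwise. Let $m_1$ and $m_2$ be the sums of $r_a$ over light and heavy blocks. The summand is at most $d^{-(1+\gamma/2)m_1-(1+\gamma)m_2/2}$.

Distinct light blocks have distinct majority blocks in $S'$. Label $S'$ so that these match.

If $m_2=0$, then $S'$ arises by permuting labels among $m_1$ features. This gives at most $d^{m_1}$ choices.

Otherwise there are $h\le4m_2/(\gamma s)$ heavy blocks, and $S'$ is determined by the following data.

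- The heavy blocks, the most frequent label in each, and the features carrying that label: at most $(k^22^s)^h$ choices.
- The labels of their other features: at most $k^{m_2}$ choices.
- The moved features of light blocks and their labels: at most $(dk)^{m_1}/m_1!\le e^kd^{m_1}$ choices.

Since $k\le s<4m_2/\gamma$ and $k\le\sqrt d$, the total is at most $d^{m_1}(C_\gamma\sqrt d)^{m_2}$. Summing the resulting geometric series over $(m_1,m_2)\ne(0,0)$ proves the lemma. ∎

We also use the following form of Chernoff's bound. Suppose that i.i.d. variables $D_t$ satisfy, for some $N>0$,
$$|D_t|=o(1),\qquad \mathbb ED_t=-(1+o(1))\omega N,\qquad \mathbb ED_t^2\le(2+o(1))\omega N .$$
Then $\mathbb Ee^{D_t/2}\le1-(1-o(1))\omega N/4$, and so
$$\Pr\Big(\sum_{t\le T}D_t\ge0\Big)\le d^{-(1-o(1))NT/T^\star}.\tag{2}$$

**Regime I.** Let $D=U(S')-U(S)$. Define $N$ so that exactly $sN$ pairs are together in $S$ but not in $S'$. Equally many pairs are together in $S'$ but not in $S$. Then
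$$N=\frac1{2s}\sum_a\Big(s^2-\sum_bm_{ab}^2\Big)\ge\sum_a\psi(r_a).$$
By Lemma 1(a), an unclipped score has $L^p$ norm at most $C_p\tau n^2\sqrt{ds}\le C_ps^{-2c}$ for every $p$. Clipping therefore changes it by at most $d^{-10}$ in $L^2$, which is negligible because $\omega\ge d^{-3}/C$.

Proposition 1 and Lemma 1(a) now give
$$\mathbb ED=-(1+o(1))\tau\mu sN,\qquad \mathbb ED^2=(4+o(1))\nu\tau^2\cdot2sN=(2+o(1))\omega N,$$
uniformly in $S'$. Apply (2), then Lemma 3 with $\gamma=\varepsilon/2$.

**Regime II.** Since $T/k\ge s^{2c}$, whp every label has $(1+o(1))T/k$ tasks. Condition on such labels. For a task with label $a$,
$$U(S')-U(S)\le\frac\theta2\max_b\Big(\sum_{j\in S'_b}\xi_j-\sum_{j\in S_a}\xi_j\Big).$$
Lemma 2(c) gives
$$\mathbb E\big[\mathbf 1_{\mathcal T}\,e^{(U(S')-U(S))/2}\big]\le\sum_be^{-\vartheta(s-m_{ab})},\qquad \vartheta=(1-o(1))\theta^2/8 .$$
Note that $\vartheta s\ge s^{2c}/C$. If $r_a\le s/3$, the sum is at most $e^{-\vartheta r_a}(1+ke^{-\vartheta s/3})$. If $r_a>s/3$, it is at most $ke^{-\vartheta r_a}=e^{-(1-o(1))\vartheta r_a}$.

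Multiply over tasks. The probability that $\mathcal T$ holds for all tasks and $S'$ scores at least as much as $S$ is at most $2d^{-(1+\varepsilon/2)\sum_ar_a}$. Lemma 3 applies because $r_a\ge\psi(r_a)$.

The claim about task labels follows from Lemma 2(b), since $\theta s\ge\rho s^{1/2+c}$. ∎

## Appendix C: Proof of Theorem 2

With Gaussian coefficients, $y$ given $X$ and $z=m$ is $N(0,C_m)$, where
$$C_m=(1-\rho)I+\sum_{l\in S_m}E_l,\qquad E_l=\frac\rho sx_lx_l^\top .$$
Let $L(C)=e^{\ell(C)}$ be the $N(0,C)$ density at $y$ divided by $\varphi(y)$, so that
$$\ell(C)=-\tfrac12\log\det C-\tfrac12y^\top(C^{-1}-I)y .$$
In Regime I, the likelihood of a task is proportional to $\sum_mL(C_m)$. In Regime II we reveal $z$, and it is proportional to $L(C_z)$.

For $i\in S_a$ and $j\in S_b$ with $a\ne b$, let $\lambda_{ij}$ be the one-task log-likelihood ratio of the partition with $i,j$ swapped against $S$. Let $\bar\lambda_{ij}=[\lambda_{ij}]_{\sqrt\theta}$.

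### C.1 The Effect of One Swap

**Lemma 4.** *We have $\lambda_{ij}\prec\theta$. Moreover, there are variables $\eta_{jm}$, for $j\in[d]$ and $m\in[k]$, such that uniformly*
$$\mathbb E\,\eta_{jm}\eta_{j'm'}=\omega\big(\mathbf 1[(j,m)=(j',m')]+o(1)\big),$$
$$\big\|\bar\lambda_{ij}-(\eta_{ib}-\eta_{ia}+\eta_{ja}-\eta_{jb})\big\|_2=o(\sqrt\omega).$$

*Proof.* Let $C_m^\circ$ be $C_m$ with the columns $i$ and $j$ omitted. The variable $\bar\lambda_{ij}$ is bounded and the $\eta$'s below have polynomially bounded moments, so estimates in terms of $\prec$ transfer to $L^2$.

*Regime I.* Put $\Delta=n/\sqrt s\le s^{-c}$, so that $\sqrt\omega\asymp\theta\Delta/k$. Let $p,p'$ range over $\{y,x_i,x_j\}$. Call a symmetric matrix $M$ *admissible* if
$$\|M\|\prec\sqrt{n/s},\qquad \operatorname{tr}M\prec\Delta,\qquad p^\top Mp'\prec\Delta .$$
Since $|p|^2\prec n$, the matrices $E_i$ and $E_j$ are admissible.

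Each $C_m^\circ-I$ is admissible as well. To see this, let $h=X\hat w$, let $h'$ be an independent standard Gaussian vector, and put $X^0=X-(h-h')\hat w^\top$. Then $X^0$ is standard Gaussian and independent of $(z,w,y)$. With $X^0$ in place of $X$, admissibility is standard Wishart concentration, because the matrix is independent of the three vectors. Returning to $X$ changes the matrix by one of rank at most two and norm $O_\prec(n/s)$. It changes $x_i$ and $x_j$ by $O_\prec(\sqrt{n/s})$. Neither change affects admissibility. The same coupling gives $x_i^\top y\prec\sqrt n$ and $x_j^\top y\prec\sqrt n$.

Put $E=E_j-E_i$ and $H=C_a^\circ-C_b^\circ$. The swap changes $\sum_mL(C_m)$ by exactly
$$\mathcal D=\int_0^1\!\!\int_0^1L''(C_b^\circ+E_i+tH+t'E)[E,H]\,dt\,dt' .$$
Every $C$ in this integral has $C-I$ admissible, uniformly in $t,t'$. With $G=C^{-1}$ we have $L''[E,H]=L\cdot(\ell'[E]\,\ell'[H]+\ell''[E,H])$, where
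$$\ell'[M]=\tfrac12(y^\top GMGy-\operatorname{tr}GM),\qquad \ell''[E,H]=\tfrac12\operatorname{tr}GEGH-y^\top GEGHGy .$$
Expand $G$ around $I$. A term containing two admissible factors is $O_\prec(n\cdot n/s)=O_\prec(\Delta^2)$ by operator norms. Hence $\ell(C)\prec\Delta$, and
$$p^\top Gp'=p^\top p'+O_\prec(\Delta),\qquad p^\top GHGp'=p^\top Hp'+O_\prec(\Delta^2),\qquad \operatorname{tr}GH=\operatorname{tr}H+O_\prec(\Delta^2).$$
Substituting $E=\frac\rho s(x_jx_j^\top-x_ix_i^\top)$ gives the following bounds.

| Quantity | Size at $I$ | Change from $I$ to $C$ |
|---|---|---|
| $\ell'[E]$ | $O_\prec(\theta)$ | $O_\prec(\theta\Delta)$ |
| $\ell'[H]$ | $O_\prec(\Delta)$ | $O_\prec(\Delta^2)$ |
| $\ell''[E,H]$ | $O_\prec(\theta\Delta)$ | $O_\prec(\theta\Delta^2)$ |

Therefore $\mathcal D=L''(I)[E,H]+O_\prec(\theta\Delta^2)$. The heat equation gives $L''(I)[E,H]=\frac14\langle\mathrm{He}_4(y),E\otimes H\rangle$. We have also shown that
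$$L(C_m)=1+O_\prec(\Delta)\quad\text{for all }m.\tag{3}$$
Since $\lambda_{ij}=\log(1+\mathcal D/\sum_mL(C_m))$, we obtain
$$\lambda_{ij}=\tau\sum_{l\in S_a\setminus i}(\Gamma_{jl}-\Gamma_{il})-\tau\sum_{l\in S_b\setminus j}(\Gamma_{jl}-\Gamma_{il})+O_\prec(\Delta\sqrt\omega).$$
Take $\eta_{jm}=\tau\sum_{l\in S_m}\Gamma_{jl}$. This adds only the term $2\tau\Gamma_{ij}\prec\sqrt{\omega/s}$. Two distinct $\eta$'s share at most one pair of features, so Lemma 1(a) and polarization give their second moments.

*Regime II.* Here $\lambda_{ij}=0$ unless $z\in\{a,b\}$. By symmetry let $z=a$. Put $G=(C_a^\circ)^{-1}$, so that $\|G-I\|\prec\sqrt\theta$. For $l\in\{i,j\}$, the rank-one update formulas give
$$\ell(C_a^\circ+E_l)-\ell(C_a^\circ)=-\tfrac12\log(1+A_l)+\frac{\rho\,(x_l^\top Gy)^2}{2s(1+A_l)},\qquad A_l=\frac\rho sx_l^\top Gx_l .$$
Let $\delta=\sqrt\theta+n^{-1/2}$, which is polynomially small. Then $A_l=\theta+O_\prec(\theta\delta)$. The pair $(G,\,y-w_ix_i)$ is independent of $(x_i,x_j)$, so $x_l^\top Gy=x_l^\top y+O_\prec(\sqrt{n\theta})$. With Lemma 2(a),
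$$\lambda_{ij}=\frac\theta2(g_j^2-g_i^2)+O_\prec(\theta\delta).$$
Take $\eta_{jm}=\frac\theta2\mathbf 1[z=m](g_j^2-1)$. These variables are orthogonal with second moment $\omega$. The error vanishes outside an event of probability $2/k$, so its $L^2$ norm is $o(\sqrt\omega)$. ∎

Part (b) of the theorem follows from (3) and a union bound over tasks.

### C.2 Some Swap Is More Likely than the Truth

Extra tasks can only help, so take $T=\lfloor(1-\varepsilon)T^\star\rfloor$. Put $V=T\omega=(4+o(1))(1-\varepsilon)\log d$.

**A Gaussian comparison model.** Let $H_{jm}$ be i.i.d. $N(0,V)$, and set
$$Z_{ij}=-2V+H_{ib}-H_{ia}+H_{ja}-H_{jb}.$$
Let $x=(1+\varepsilon/4)V/2$. Then $p=\Pr(H_{jm}\ge x)\ge d^{-1/2+\varepsilon/5}$ for large $d$. Since $s\ge\sqrt d$, whp each set $I_a=\{i\in S_a:H_{ia}\le-x\}$ has at least $sp/2$ elements.

Call a pair $\{a,b\}$ successful if $H_{ib}\ge x$ for some $i\in I_a$ and $H_{ja}\ge x$ for some $j\in I_b$. Given the sets $I_a$, these events are independent. Each has probability at least $(1-e^{-sp^2/2})^2$, where $sp^2\ge d^{2\varepsilon/5}/k$. If $k\le d^{\varepsilon/5}$, this probability tends to one. Otherwise its product with $\binom k2$ diverges.

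So whp some pair is successful, and then $\max Z_{ij}\ge\varepsilon V/2$. The maximum dominates a single coordinate, whose $L^2$ norm is $O(V)$. Hence
$$\mathbb E\max Z_{ij}\ge(1-o(1))\,\varepsilon V/2.\tag{4}$$

**Transfer.** Exchanging columns $i$ and $j$ interchanges the two hypotheses. Hence $\mathbb E[e^{\lambda_{ij}};|\lambda_{ij}|>\sqrt\theta]=\Pr(|\lambda_{ij}|>\sqrt\theta)$, which is smaller than any power of $1/d$. So $\mathbb Ee^{\bar\lambda_{ij}}=1+o(\omega)$. Lemma 4 gives $\mathbb E\bar\lambda_{ij}^2=(4+o(1))\omega$, and a Taylor expansion then gives $\mathbb E\bar\lambda_{ij}=-(2+o(1))\omega$.

Write $Z$ as a sum of $T$ i.i.d. Gaussian vectors $Z^{(t)}$. By Lemma 4, the first and second moments of $Z^{(t)}$ and $\bar\lambda$ agree entrywise up to $o(\omega)$.

Fix a large constant $\beta$. Let $\Phi(x)=\beta^{-1}\log\sum_\alpha e^{\beta x_\alpha}$, where $\alpha$ ranges over swaps, and let $\pi=\nabla\Phi(x)$, a probability vector. The coordinates of $\bar\lambda$ are at most $\sqrt\theta$ in absolute value, so
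$$\Phi(x+\bar\lambda)-\Phi(x)=\sum_\alpha\pi_\alpha\bar\lambda_\alpha+\frac\beta2\Big[\sum_\alpha\pi_\alpha\bar\lambda_\alpha^2-\Big(\sum_\alpha\pi_\alpha\bar\lambda_\alpha\Big)^2\Big]+O\Big(\sqrt\theta\sum_\alpha\pi_\alpha\bar\lambda_\alpha^2\Big).$$
The same expansion holds for $Z^{(t)}$ with remainder $O(\max_\alpha|Z^{(t)}_\alpha|^3)$, whose mean is $o(\omega)$. Replacing the $T$ summands one at a time gives
$$\mathbb E\Phi\Big(\sum_t\bar\lambda^{(t)}\Big)=\mathbb E\Phi(Z)+o(\log d).$$
The expansion also shows that $\mathbb E(\Phi(x+\bar\lambda)-\Phi(x))^2=O(\omega)$ uniformly in $x$. By the Efron–Stein inequality, $\Phi(\sum_t\bar\lambda^{(t)})$ has variance $O(\log d)$.

Finally, $\max_\alpha x_\alpha\le\Phi(x)\le\max_\alpha x_\alpha+2\beta^{-1}\log d$. For $\beta$ large, (4) therefore implies $\max_\alpha\sum_t\bar\lambda^{(t)}_\alpha>0$ whp. Clipping is inactive whp, so $S$ is whp not a maximizer of the likelihood. Under the uniform prior, maximum likelihood has the largest success probability of any estimator. This proves (a). ∎

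## Appendix D: Proofs of Theorems 3 and 4

We use three published bounds.

**Fact 1** [18]. A $p\times q$ matrix with independent centered entries of fourth moment at most one has expected norm at most $C(\sqrt p+\sqrt q)$.

For the other two, let $Y=\sum_tY_t$ be a sum of independent centered symmetric $d\times d$ matrices with $\|Y_t\|\le R$. Put $\sigma^2=\|\mathbb EY^2\|$ and $\sigma_*^2=\sup_{|f|=|f'|=1}\mathbb E\langle f,Yf'\rangle^2$.

**Fact 2** [19]. $\Pr(\|Y\|\ge x)\le2d\exp\big(-x^2/(2\sigma^2+2Rx/3)\big)$.

**Fact 3** [20]. If $G$ is the centered Gaussian matrix with the same covariance as $Y$, then
$$\mathbb E\|Y\|\le\mathbb E\|G\|+C\big(\sigma_*\log^{1/2}d+R^{1/3}\sigma^{2/3}\log^{2/3}d+R\log d\big).$$

When $n\le\sqrt d$, we apply these after replacing $\Gamma$ by zero whenever an entry exceeds $n^2d^\delta$ in absolute value, for a small fixed $\delta>0$. By Lemma 1(b), whp no task is affected. Means change by at most $d^{-10}$, and second moments of linear functionals do not increase. Thus we may take $R=2n^2d^{1+\delta}$.

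### D.1 Proof of Theorem 3

Let $T_0$ be the number of pilot tasks.

**Embedding, Regime I.** By Lemma 1(a), the covariance of $\sum_t\Gamma_t$ is dominated by that of a symmetric Gaussian matrix with independent entries of variance $CT_0n^4$. Hence $\mathbb E\|G\|$ and $\sigma$ are at most $Cn^2\sqrt{T_0d}$, and $\sigma_*\le Cn^2\sqrt{T_0}$. Since $T_0\ge d^{1+c}$, Fact 3 gives
$$\|\bar\Gamma-\mathbb E\Gamma\|=O_P\big(n^2\sqrt{d/T_0}\big).$$
The eigengap of $\mathbb E\Gamma$ is $\mu s\asymp n^4/d$, and $T_0\ge d^3\log d/(Cn^4)$. The Davis–Kahan theorem gives $\|\hat P-P\|=o_P(1)$.

**Embedding, Regime II.** Let $A_{jt}=\mathbf 1[j\in S_{z_t}]$. By Lemma 2(a), with $\theta_t=\alpha_t^2\rho/s=(1+o(1))\theta$, whp
$$\Xi_{jt}=\theta_tA_{jt}+(g_{tj}^2-1)+2\sqrt{\theta_t}\,A_{jt}\zeta_{tj}g_{tj}+\theta_tA_{jt}(\zeta_{tj}^2-1).$$
Factor out the column scalings and condition on the labels. Fact 1 bounds the last three matrices by $O_P(\sqrt d+\sqrt{T_0})$. The first matrix has the same range as $P$, and its $k$-th singular value is $(1+o(1))\theta\sqrt{sT_0/k}$. This is of larger order, because $\theta^2T_0\ge\log d/C$ and $\theta^2s\to\infty$. Wedin's theorem gives $\|\hat P-P\|=o_P(1)$.

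**Grouping.** We have $\sum_j|f_j-Pe_j|^2\le2k\|\hat P-P\|^2=o_P(1)$. So only $o_P(s)$ features are not good, and Proposition 2 gives $|\hat S_a\triangle S_a|=o_P(s)$. Condition on such sets. At least $(1+\varepsilon/2)T^\star$ independent tasks remain.

**Voting.** Fix $j\in S_a$ and $b\ne a$. In Regime I let
$$D=\tau\sum_{i\in\hat S_b}\Gamma_{ij}-\tau\sum_{i\in\hat S_a}\Gamma_{ij}.$$
Then $\mathbb ED=-(1+o(1))\omega$ and $\mathbb ED^2=(2+o(1))\omega$. Clipping at $s^{-c}$ preserves these estimates and is whp inactive for all $j,b,t$. By (2) with $N=1$, the clipped vote errs with probability at most $d^{-1-\varepsilon/3}$.

In Regime II, Lemma 2(b) shows that whp $\hat z_t=z_t$ for all $t$. So it suffices to analyze the vote with the true labels, on the events $\mathcal T$. Apply Lemma 2(c) with $(J,J')=(\{j\},\emptyset)$ to tasks with label $a$, and with $(\emptyset,\{j\})$ to tasks with label $b$. Each label has $(1+o(1))T'/k$ of the $T'$ remaining tasks. The error probability is therefore at most $\exp(-(1-o(1))\theta^2T'/(8k))\le d^{-1-\varepsilon/3}$.

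A union bound over $j$ and $b$ finishes the proof. ∎

### D.2 Proof of Theorem 4

The hypotheses give $T\ge d^{1+\varepsilon}$. Lemma 1(b) gives $\|\mathbb E\Gamma^2\|\le n^4d^{1+o(1)}$. By Fact 2,
$$\frac{\|\bar\Gamma-\mathbb E\Gamma\|}{\mu s}\prec\sqrt{\frac{d^3}{Tn^4}}\le d^{-\varepsilon/2}.$$
So $\|\hat P-P\|=o(1)$ whp.

Condition on $\hat P$ and let $f$ run over an orthonormal basis of its range. After truncation, $|f^\top\Gamma e_j|\le n^2d^{1/2+\delta}$. Lemma 1(b) and the scalar Bernstein inequality give $f^\top(\bar\Gamma'-\mathbb E\Gamma)e_j\prec n^2/\sqrt T$. Hence
$$\frac{|\hat P(\bar\Gamma'-\mathbb E\Gamma)e_j|}{\mu s}\prec\frac{d\sqrt k}{n^2\sqrt T}\le\frac{d^{-\varepsilon/2}}{\sqrt s}.$$
Also, $\hat P(\mathbb E\Gamma)e_j/(\mu s)=\hat PPe_j-\hat Pe_j/s$ is within $o(s^{-1/2})$ of $Pe_j$. So whp every feature is good, and Proposition 2 applies with $m=0$. ∎

## Appendix E: Proof of Theorem 5

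**Fact 4** [14, Thm. 2.2]. Let $Y=M+Z$, where $Z$ is standard Gaussian and independent of $(M,x)$, and all moments are finite. Then every polynomial $f$ of degree at most $D$ satisfies
$$(\mathbb E\,xf(Y))^2\le\mathbb Ef(Y)^2\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.$$
Here $\kappa_\alpha$ is the joint cumulant of $x$ and the entries of $M$ in the multiset $\alpha$.

**Reduction to cumulants.** Since $|w_t|^2=\rho$, the responses are standard Gaussian and independent of the partition, labels and coefficients. Condition on them. Row $l$ of $X_t$ is then $N(y_{tl}w_t,\,I-w_tw_t^\top)$. It is the sum of a signal $M_{tl}\sim N(y_{tl}w_t,\,\rho I-w_tw_t^\top)$ and independent $N(0,(1-\rho)I)$ noise.

Apply Fact 4 to $x=\chi-\mathbb E\chi$, then Cauchy–Schwarz over $y$. Since $\operatorname{Var}\chi\asymp1/k$, it suffices to prove
$$\mathbb E_y\sum_{1\le|\alpha|\le D}(1-\rho)^{-|\alpha|}\kappa_\alpha^2=o(k^{-2}),\qquad D=d^{c'}.\tag{5}$$

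For $\alpha\ne\emptyset$, the $\kappa_\alpha$ are the derivatives at zero of $\mathbb E[\chi e^{\langle A,M\rangle}]/\mathbb E[e^{\langle A,M\rangle}]$. Given the coefficients,
$$\mathbb Ee^{\langle A,M\rangle}=e^{\rho|A|^2/2}\;\mathbb E\exp\Big(\sum_{t,l,j}A_{tlj}\gamma_{tl}w_{tj}\Big),\qquad \gamma_{tl}=y_{tl}+\sqrt{-1}\,g_{tl},$$
with independent standard Gaussians $g_{tl}$. The prefactor cancels in the ratio. So $\kappa_\alpha$ is the joint cumulant of $\chi$ and the variables $\gamma_{tl}w_{tj}$ for $(t,l,j)\in\alpha$.

**The graph of $\alpha$.** Let $m=|\alpha|$. Join task $t$ to feature $j$ if some $(t,l,j)$ lies in $\alpha$, and let $e$ be the number of such edges. Add the edge $\{1,2\}$. Suppose the resulting graph has $a$ tasks, $b$ features and $r$ components. Then $e+1\ge a+b-r$.

If $\kappa_\alpha\ne0$, two further constraints hold.

- Every task-feature edge has even multiplicity, by the symmetry of $\zeta_{tj}$. Thus $m\ge2e$.
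- Every task has at least two neighbours, so $e\ge2a$. Indeed, a single indicator $\mathbf 1[j\in S_{z_t}]$ is independent of the partition and of all other tasks.

**Lemma 5.** *Let $y_*=1+\max|y_{tl}|$. If $m\ge1$ and $(m+2)^2\le s$, then*
$$|\kappa_\alpha|\le(Cm)^{Cm}\,y_*^m\,s^{-m/2}\,k^{-(a+b-r)}\,s^{-(r-1)}.$$

*Proof.* Label the blocks uniformly at random. A set $J$ of features receives prescribed labels, with label counts $b_1,\dots,b_k$, with probability $k^{-|J|}\Omega_{1/s}(J)$, where
$$\Omega_x(J)=\frac{\prod_h\prod_{i<b_h}(1-ix)}{\prod_{i<|J|}(1-ix/k)}.$$
Expand $\kappa_\alpha$ by the moment-cumulant formula. Each moment is an expectation under independent uniform labels, weighted by $\Omega_{1/s}$ of the features it involves. Replace $\Omega_{1/s}$ by $\Omega_x$ throughout to define an analytic function $\kappa_\alpha(x)$.

*Size.* For complex $|x|\le b^{-2}$ we have $|\Omega_x|\le4$. Under independent labels, all edges of a set join equal labels with probability $k^{-\mathrm{rank}}$, where the rank is the size of a spanning forest. Rank is subadditive, and the whole graph has rank $a+b-r$. Also $\|\gamma_{tl}\|_m\le y_*+\sqrt m$. The absolute coefficients of the moment-cumulant formula sum to at most $(m+1)^{2(m+1)}$. Hence, on this disc,
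$$|\kappa_\alpha(x)|\le(Cm)^{Cm}y_*^ms^{-m/2}k^{-(a+b-r)}.$$

*Order of vanishing.* For $p\ge1$, the sum $\sum_{i<N}i^p$ is a linear combination of $\binom N2,\dots,\binom N{p+1}$. Expanding $\log\Omega_x$ in powers of $x$ therefore gives
$$\Omega_x(J)=\prod_{I\subseteq J,\ |I|\ge2}(1+\phi_I).$$
Here $\phi_I$ depends only on $x$ and the labels in $I$, and $\phi_I=O(x^{|I|-1})$.

Replace each $\phi_I$ by $t_I\phi_I$, which makes the cumulant a polynomial in the $t_I$. Split the $r$ components into two nonempty classes, and set $t_I=0$ whenever $I$ meets both. All moments then factor across the split, so the cumulant vanishes.

Thus the sets $I$ appearing in any monomial with a nonzero coefficient connect all $r$ components. This forces $\sum(|I|-1)\ge r-1$, so $\kappa_\alpha(x)=O(x^{r-1})$.

The Schwarz lemma now improves the size bound at $x=1/s$ by the factor $(b^2/s)^{r-1}$. Since $r\le b\le m+2$, the lemma follows. ∎

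**Summation.** At most $T^ad^{b-2}(nab)^m$ multisets have given $(m,a,b)$. Also $\mathbb Ey_*^{2m}\le(Cm\log d)^m$ and $s^2\ge d$. Up to a factor $(Cm\log d)^{Cm}$, the contribution of $(m,a,b,r)$ to (5) is therefore at most
$$T^ad^{\,b-r-1}\Big(\frac ns\Big)^mk^{-2(a+b-r)}=k^{-2}\Big(\frac{Tn^4}{d^3}\Big)^a\Big(\frac d{k^2}\Big)^{b-r-1-a}\Big(\frac ns\Big)^{m-4a}.$$
The constraints on the graph give $m\ge4a$ and $b-r-1-a\le e-2a\le(m-4a)/2$. Since $d\ge k^2$, the contribution is at most
$$k^{-2}\Big(\frac{Tn^4}{d^3}\Big)^a\Big(\frac n{\sqrt d}\Big)^{m-4a}\le k^{-2}d^{-\varepsilon m/4}.$$
The left side of (5) is thus at most $k^{-2}\sum_{m\ge1}\big((CD\log d)^Cd^{-\varepsilon/4}\big)^m$. This is $o(k^{-2})$ when $c'$ is small enough. ∎
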